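# Isochronous Systems Are Deep State-Space Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep state-space models such as LinOSS alternate linear oscillators with pointwise nonlinear maps. We determine which nonlinear systems they represent exactly, and what it costs to approximate the others. Call a system *isochronous* if weak periodic forcing does not shift its resonances. We prove that a minimal analytic system with a nondegenerate rest state is realized by a deep state-space model if and only if it is isochronous. Although this condition concerns only small inputs, it yields a global change of coordinates, valid for all inputs and all times, with no additional states. For every other stable system in this class, approximating outputs and input gradients to accuracy $\epsilon$ for all time, on a small ball of inputs, takes $\Theta(\log(1/\epsilon))$ states. We also prove a sharp law for depth. If the resonances are distinct and inputs of amplitude $\delta$ shift them by order $\delta^r$, then accuracy of order $k$ takes $k/r+O(1)$ layers, whatever the width. Finally, harmonic oscillators are the only isochronous mechanical networks.

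## 1 Introduction

Deep state-space models (Gu et al., 2022; Smith et al., 2023; Orvieto et al., 2023) keep every recurrence linear and time-invariant and place the nonlinearities between layers. LinOSS (Rusch & Rus, 2025) builds such a model from forced harmonic oscillators, replacing the nonlinear oscillators of earlier recurrent networks (Rusch & Mishra, 2021). This makes parallel scans available, and a universality theorem suggests that little is lost.

That theorem fixes a time horizon and lets the model grow as the tolerance shrinks. It therefore cannot distinguish dynamics that a small model captures forever from dynamics that a large model imitates briefly. Inspecting the equations of a system does not settle the matter either, because a nonlinear change of coordinates can make a feedforward stack look fully recurrent.

We show that the answer is given by the classical property of a harmonic oscillator: its frequency does not depend on how it is driven. Our contributions are:

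- we prove that this property characterizes deep state-space models among nonlinear systems, both up to global coordinates and as input-output operators.
- we prove that a stable $n$-dimensional system needs either at most $n$ states at every accuracy or $\Theta(\log(1/\epsilon))$ states. No intermediate rate occurs.
- we determine, up to an additive constant, the depth needed for a given order of accuracy when the resonances are distinct.
- we show that no anharmonic mechanical network in our class is a deep state-space model of any size.

## 2 Nonlinear systems and deep state-space models

We consider systems
$$
x'(t)=f(x(t),u(t)),\qquad o(t)=h(x(t)),\qquad x(0)=0,\tag{1}
$$
with state $x\in\mathbb R^n$, piecewise continuous input $u\in\mathbb R^p$ and vector output $o$. Write $F_u=f(\cdot,u)$. Throughout, we assume:

1. $f$ and $h$ are real analytic, $f(0,0)=0$, and each $F_u$ is globally Lipschitz.
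2. The rest state is nondegenerate, i.e., $A=\partial_xf(0,0)$ is invertible.
3. The system is minimal in the sense of Section 2.3. This holds, for instance, if its linearization at rest is controllable and observable.

A **deep state-space model** with $L$ layers is a system
$$
(\xi^\ell)'=A_\ell\xi^\ell+b_\ell(\xi^1,\dots,\xi^{\ell-1},u),\quad \ell=1,\dots,L,\qquad \tilde o=c(\xi),\qquad \xi(0)=0.\tag{2}
$$
The real matrices $A_\ell$ are invertible and diagonalizable over $\mathbb C$. The maps $b_\ell$ and $c$ are arbitrary smooth functions with $b_\ell(0)=0$, so the model starts at rest. Its number of states is $\sum_\ell\dim\xi^\ell$. It is *damped* if all eigenvalues of the $A_\ell$ have negative real part. By the real Schur form, a layer with any invertible matrix can be split into layers of this kind without adding states.

If all eigenvalues are imaginary, each layer decouples into complex equations $\zeta'=i\omega\zeta+\beta_1+i\beta_2$. Such an equation is solved by two harmonic oscillators $y_j''=-\omega^2y_j+\beta_j$, through
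$$\zeta=(y_1'+i\omega y_1)+i(y_2'+i\omega y_2).$$
In this case (2) is a continuous-time deep LinOSS model with positive frequencies, skip connections, and general nonlinear layers that read positions and velocities. Damped models cover the oscillators of Boyer et al. (2025) and stable diagonal state-space layers.

### 2.1 Motivation and background

Let $T>0$ be such that $I-e^{TA}$ is invertible. This excludes only a discrete set of periods. Let $u$ be piecewise constant and $T$-periodic. For small $\delta$, the implicit function theorem gives a unique $T$-periodic solution of $x'=f(x,\delta u)$ near $0$. Its gradient over one period is
$$M(\delta)=\frac{\partial x(T)}{\partial x(0)}.$$
This matrix is analytic in $\delta$. Its eigenvalues record the frequencies and decay rates of perturbations of the driven system.

The **detuning order** $r\in\{1,2,\dots,\infty\}$ is the smallest order of vanishing at $\delta=0$ of
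$$\operatorname{tr}M(\delta)-\operatorname{tr}e^{TA},$$
taken over all such $T$ and $u$. We call (1) **isochronous** if $r=\infty$.

Every model (2) is isochronous, since its gradient is block triangular with diagonal blocks $e^{TA_\ell}$. Our main theorem is the converse.

### 2.2 Comparison with related work

Universality of linear filters with nonlinear readouts goes back to Boyd & Chua (1985). It was established for oscillators by Lanthaler et al. (2023) and Rusch & Rus (2025), and Huang et al. (2025) give quantitative upper bounds. Limitations of state-space models on discrete tasks are proved by Merrill et al. (2024), Shakerinava et al. (2026) and Zubić et al. (2026). Heo et al. (2026) relate depth to solvable Lie algebras and obtain short-time accuracy of order $2^L$ from layers with input-dependent generators. Our depth law concerns fixed state matrices and small amplitudes.

The closest results come from control theory. Krener (1973) characterized systems that are linear in suitable coordinates. Sontag (1979) and Crouch (1981) related finite Volterra series to cascades of linear systems with polynomial links. Models with non-polynomial links generally have infinite Volterra series and infinite-dimensional Lie algebras. General feedforward forms have been characterized by the existence of nested invariant distributions or symmetries (Astolfi & Mazenc, 2000; Respondek & Tall, 2004). We derive such a structure from spectral data alone, and obtain it globally.

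Recovering a conjugacy from periodic orbits is a familiar theme in hyperbolic dynamics (de la Llave, 1992). Van den Essen & Hubbers (1996) prove a related triangularization theorem for linear changes of coordinates. Isochrony of unforced systems (Calogero, 2008) is a different property from ours. Our proofs use the nilpotency theorems of Jacobson (1955; 1962), the cascade construction of Wei & Norman (1964) and Krener (1977), and classical averaging.

### 2.3 Brackets and minimality

We write $\nabla X$ for the Jacobian of a vector field, $e^{tX}$ for its flow, and $X\psi$ for the derivative of a function $\psi$ along $X$. Brackets and pull-backs are
$$[X,Y]=(\nabla Y)X-(\nabla X)Y,\qquad \varphi^*Y=(\nabla\varphi)^{-1}\,Y\circ\varphi.$$
The *1-jet* of $X$ is the pair $(X(0),\nabla X(0))$.

Expand $f(x,u)=\sum_\alpha u^\alpha f_\alpha(x)$ at $u=0$, and give $f_\alpha$ the *order* $|\alpha|$. In particular, $f_0=F_0$ has order zero. For $j\ge1$, let $\mathfrak J_j$ be the span of the iterated brackets of the $f_\alpha$ of total order $j$. Set $\mathfrak J=\sum_{j\geq1}\mathfrak J_j$.

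*Minimality* means the usual two rank conditions (Hermann & Krener, 1977):

- the vectors $X(0)$, $X\in\mathfrak J$, span $\mathbb R^n$;
- the differentials at $0$ of the functions $f_{\alpha_1}\cdots f_{\alpha_m}h_i$, $m\ge0$, span its dual.

The derivation $\mathcal DX=[X,f_0]$ preserves each $\mathfrak J_j$. Since $f_0(0)=0$, it acts on 1-jets. We have $(\mathcal DX)(0)=AX(0)$, and $\mathcal D$ maps the 1-jet $(0,B)$ to $(0,\operatorname{ad}_AB)$, where $\operatorname{ad}_AB=AB-BA$. Define
$$
\mathfrak z_j=\{\nabla Z(0):\ Z\in\mathfrak J_j,\ Z(0)=0,\ \operatorname{ad}_A^{\,n^2}\nabla Z(0)=0\}.
$$
Because $A$ is invertible, $\{0\}\times\mathfrak z_j$ is the generalized kernel of $\mathcal D$ on the 1-jets of $\mathfrak J_j$. These are the resonant terms of order $j$. They satisfy $[\mathfrak z_i,\mathfrak z_j]\subset\mathfrak z_{i+j}$.

Finally, let $\mathfrak g$ consist of the analytic fields on $\mathbb R^n$ whose Taylor polynomial at $0$ of each degree agrees with that of some element of $\mathfrak J$. It is a $\mathcal D$-invariant Lie algebra. Put $\mathfrak h=\{X\in\mathfrak g:X(0)=0\}$. Evaluation at $0$ identifies $\mathfrak g/\mathfrak h$ with $\mathbb R^n$, and the action of $\mathcal D$ on it with $A$.

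## 3 Theoretical insights

### 3.1 From resonances to layers

We first show that a condition on the resonant terms forces a layered structure. We use Jacobson's theorem (Jacobson, 1962, Chapter II): *a set of nilpotent matrices that is closed under commutators is simultaneously strictly triangularizable.*

**Proposition 3.1.** *Assume that*
$$\text{every matrix in every }\mathfrak z_j\text{ is nilpotent.}\tag{N}$$
*Then $\nabla Z(0)$ is nilpotent for all $Z\in\mathfrak h$. Moreover, there are $\mathcal D$-invariant subalgebras*
$$\mathfrak g=\mathfrak g_0\supset\mathfrak g_1\supset\dots\supset\mathfrak g_L=\mathfrak h,\qquad L\le n,$$
*such that $[\mathfrak g_{\ell-1},\mathfrak g_{\ell-1}]\subset\mathfrak g_\ell$ and $\mathcal D$ acts irreducibly on each $\mathfrak g_{\ell-1}/\mathfrak g_\ell$.*

*Proof.* Jacobson's theorem applied to $\bigcup_j\mathfrak z_j$ shows that $\mathfrak z=\sum_j\mathfrak z_j$ is strictly triangularizable.

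Let $\mathfrak h\subset\mathfrak k\subsetneq\mathfrak k'\subset\mathfrak g$ be $\mathcal D$-invariant subalgebras. The bracket defines a representation $\rho$ of $\mathfrak k$ on the finite-dimensional space $W=\mathfrak k'/\mathfrak k$. The operator $\rho(X)$ depends only on the 1-jet of $X$, and $[\mathcal D,\rho(X)]=\rho(\mathcal DX)$. Decompose
$$\rho(\mathfrak k)\otimes\mathbb C=\bigoplus_\lambda\mathfrak l_\lambda$$
into generalized eigenspaces of $[\mathcal D,\cdot\,]$. Then $[\mathfrak l_\lambda,\mathfrak l_\mu]\subset\mathfrak l_{\lambda+\mu}$.

For $\lambda\ne0$, an element of $\mathfrak l_\lambda$ shifts the generalized eigenspaces of $\mathcal D$ on $W\otimes\mathbb C$ by $\lambda$, so it is nilpotent. An element of $\mathfrak l_0$ comes from a 1-jet $(0,B)$ with $B\in\mathfrak z\otimes\mathbb C$. It is induced by $-B$ on a subquotient of $\mathbb C^n$, so it is nilpotent too. By Jacobson's theorem, $\rho(\mathfrak k)$ is strictly triangularizable. Taking $\mathfrak k=\mathfrak h$ and $\mathfrak k'=\mathfrak g$ proves the first claim.

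Now fix $\mathfrak k'\neq\mathfrak h$ and choose $\mathfrak k$ maximal as above. The operators $\rho(X)$ have a nonzero common kernel. Hence the normalizer of $\mathfrak k$ in $\mathfrak k'$ is a strictly larger $\mathcal D$-invariant subalgebra, and $\mathfrak k$ is an ideal of $\mathfrak k'$.

Thus $W$ is a Lie algebra, and $\mathcal D$ is an invertible derivation of it. Such an algebra is nilpotent (Jacobson, 1955), by the same eigenspace argument. Hence $[W,W]\ne W$, and maximality gives $[W,W]=0$. Every $\mathcal D$-invariant subspace of $W$ is now a subalgebra, so maximality also gives irreducibility. Starting from $\mathfrak k'=\mathfrak g$ and repeating produces the chain. ∎

The argument does not assume that $\mathfrak g$ is finite-dimensional. It applies equally to damped, conservative and unstable systems.

### 3.2 Exact characterization of deep state-space models

**Theorem 3.2.** *The following are equivalent for the system (1).*

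1. *It is isochronous.*
2. *Every $Z\in\mathfrak J$ with $Z(0)=0$ has nilpotent Jacobian at $0$.*
3. *There is an analytic diffeomorphism $\Psi$ from $\mathbb R^n$ onto an open set $\Omega$ containing all states reachable from rest, with $\Psi(0)=0$, such that $x=\Psi(\xi)$ transforms (1) into a model (2) with analytic links.*
4. *Some model (2), of any depth and width, has the same output as (1) for all inputs and all times.*

*In statement 3, the matrices $A_\ell$ together have the eigenvalues of $A$. If $\mathfrak J$ spans $\mathbb R^n$ at every point, then $\Omega=\mathbb R^n$.*

Appendix A.2 contains the proof. We continue the trace identity analytically to inputs whose pieces have negative duration. This lets periodic responses test arbitrary brackets, and yields (N). The chain of Proposition 3.1 is then integrated one layer at a time.

In particular, an isochronous system with imaginary spectrum is exactly a deep LinOSS model with at most $n/2$ layers. Its response to any input is computed by that many successive linear convolutions.

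### 3.3 The number of states needed on an infinite horizon

Suppose all eigenvalues of $A$ have negative real part. Consider inputs on $[0,\infty)$ with $|u(t)|\le\delta_0$, and let $E(u)=o-\tilde o$ be the error of a model. We call the model *$\epsilon$-accurate* if, for all such inputs $u,v$,
$$
\|E(u)\|_{L^\infty}\le\epsilon,\qquad \|E(u)-E(v)\|_{L^\infty}\le\epsilon\,\|u-v\|_{L^1}.\tag{3}
$$
The second condition asks that gradients with respect to past inputs be accurate too. Let $m(\epsilon)$ be the least number of states of an $\epsilon$-accurate damped model.

**Theorem 3.3.** *Fix a sufficiently small $\delta_0>0$. If (1) is isochronous, then $m(\epsilon)\le n$ for all $\epsilon\ge0$. Otherwise,*
$$m(\epsilon)=\Theta(\log(1/\epsilon))\qquad\text{as }\epsilon\to0.$$

The proof is in Appendix A.3. The lower bound places no restriction on depth, weights or the size of the nonlinear layers. It holds because a model has one characteristic polynomial, which must be small along a whole arc of shifted resonances.

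### 3.4 A sharp law for depth

We return to general $A$, including the conservative case. A model is *accurate to order $k$* if, for every piecewise constant $u$ and every time $t$, its error at time $t$ under the input $\delta u$ is $O(\delta^{k+1})$ as $\delta\to0$. Let $L(k)$ be the least depth of such a model, with width unrestricted.

**Theorem 3.4.** *If (1) is isochronous, then $L(k)\le n$ for all $k$. Otherwise, $L(k)=\Theta(k)$. If $A$ has distinct eigenvalues and the detuning order $r$ is finite, then*
$$L(k)=\frac kr+O(1).$$
*The upper bounds use $O(k)$ states, and only undamped oscillators when the spectrum of $A$ is imaginary.*

The proof is in Appendix A.4. Averaging removes the input-dependent terms below order $r$ from the linearized dynamics, after which each layer gains $r$ orders. Conversely, a resonant bracket of order $r$ has a non-nilpotent Jacobian in the system, while the $L$-th power of its counterpart vanishes in every model of depth $L$.

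**Remark 1.** This is consistent with the universality of a single LinOSS block. Width can reduce the error on a fixed compact set of inputs. It cannot raise the order of accuracy beyond $rL+O(1)$.

## 4 Examples

### 4.1 Mechanical networks

Each LinOSS layer is a mechanical system with a quadratic potential. Depth does not give access to any other potential.

**Proposition 4.1.** *Suppose $y''=-\nabla V(y)+Bu$, with output $(y,y')$, satisfies our assumptions, and $\nabla^2V(0)$ is positive definite. Then it is isochronous if and only if $V$ is quadratic.*

See Appendix A.5 for the proof. Every anharmonic network of this kind therefore needs depth $\Theta(k)$.

For the pendulum $y''=-\sin y+u$, symmetry makes $\operatorname{tr}M(\delta)$ even in $\delta$. The constant input $\delta$ changes the frequency to $(1-\delta^2)^{1/4}$. Hence $r=2$ and $L(k)=k/2+O(1)$.

### 4.2 Selective gates

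The unit $x'=-(1+u_1)x+u_2$, $o=x$, has an input-dependent decay rate, as in Mamba (Gu & Dao, 2023). Here $r=1$. Thus $L(k)=k+O(1)$ and $m(\epsilon)=\Theta(\log(1/\epsilon))$.

### 4.3 The role of zero frequencies

Both invertibility assumptions are needed. If a model may contain a free integrator, then
$$a'=u_1,\qquad b'=-b+e^au_2,\qquad x=e^{-a}b$$
realizes the selective unit exactly, although its states can grow without bound.

If $A$ may be singular, consider the quaternion system $q'=uq$ with rest state $q=1$. Every nonzero periodic solution has gradient $I$ over its period. Yet its brackets generate a non-solvable Lie algebra, whereas $\mathfrak J$ is solvable for every system of the form (2), even with singular $A_\ell$.

## 5 Conclusion

Among minimal analytic systems with a nondegenerate rest state, deep state-space models are exactly those whose resonances ignore the input. For the remaining systems, the shift of the resonances determines the depth needed for a given order of accuracy and, in the stable case, forces a logarithmic number of states. These results are in continuous time and count recurrent states and layers. They do not bound the size of the pointwise networks or the cost of training.

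---

# Supplementary Material

## A Supplement to the theoretical insights

A *word* is a map
$$\varphi_{t,u}=e^{t_NF_{u_N}}\circ\dots\circ e^{t_1F_{u_1}},$$
with real, possibly negative, durations $t_i$. Words form a group. We use the orbit theorem (Sussmann, 1973): *the orbits of this group are immersed submanifolds, and the tangent space at $x$ is spanned by the vectors $(g^*F_u)(x)$, where $g$ ranges over words.* Let $\Omega$ be the orbit of $0$. It is open by the first rank condition.

### A.1 Two ways to detect a resonant bracket

**Lemma A.1.** *Let $Z\in\mathfrak J_j$, $Z(0)=0$ and $B=\nabla Z(0)$. Then $\operatorname{tr}(B^me^{TA})=0$ for all $T\geq0$ and all $m\ge1$ with $jm<r$.*

*Proof.* By continuity, we may assume that $T>0$ and $I-e^{TA}$ is invertible.

*Negative durations.* Fix $u_1,\dots,u_N$ and let $t$ range over the hyperplane $\sum_it_i=T$. At $\delta=0$, the word $\varphi_{t,\delta u}$ equals $e^{Tf_0}$. It therefore has a fixed point near $0$ that is analytic in $(t,\delta)$. Each Taylor coefficient in $\delta$ of the trace of its Jacobian at this point is analytic in $t$. The coefficients of orders $1\le i<r$ vanish when all durations are positive, by the definition of $r$. Hence they vanish on the whole hyperplane.

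*Realizing $Z$ by a word.* Fix an integer $K>jm$. Give each $x_i$ weight $1$ and $\delta$ weight $2$. Let $\mathcal P$ be the finite-dimensional algebra of power series in $(x,\delta)$ modulo terms of weight greater than $2K$. The fields $f_0$ and $\delta^{|\alpha|}f_\alpha$ do not lower weights, so they act as derivations of $\mathcal P$. Composition with $e^{tF_{\delta u}}$ acts on $\mathcal P$ as the exponential of the derivation $tF_{\delta u}$.

Consider the elements $(F_{\delta u},1)$ of $\mathfrak{gl}(\mathcal P)\oplus\mathbb R$, where the second coordinate records duration. Their one-parameter groups generate the connected Lie group whose Lie algebra they generate. They depend polynomially on $u$, so this algebra contains $(f_0,1)$ and all $(\delta^{|\alpha|}f_\alpha,0)$ with $\alpha\ne0$. It therefore contains $(\delta^jZ,0)$.

Consequently, some word $\varphi_{t,\delta u}$ of total duration $T$ agrees with $e^{\delta^jZ}\circ e^{Tf_0}$ up to terms of weight greater than $2K$. Its fixed point is $O(\delta^K)$, and its Jacobian there is
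$$e^{\delta^jB}e^{TA}+O(\delta^K).$$
The coefficient of $\delta^{jm}$ in the trace is $\operatorname{tr}(B^me^{TA})/m!$. It vanishes by the first step. ∎

**Lemma A.2.** *There is a constant $C_0$, depending only on (1), with the following property. If $\mathfrak z_j$ contains a non-nilpotent matrix, then every model of depth $L$ that is accurate to order $k$ satisfies $k<jL+C_0$.*

*Proof.* Mark objects belonging to the model with a tilde. Differentiate the outputs under piecewise constant inputs with respect to the input values, and then once with respect to each duration. Accuracy to order $k$ gives
$$
(f_{\alpha_1}\cdots f_{\alpha_m}h)(0)=(\tilde f_{\alpha_1}\cdots\tilde f_{\alpha_m}c)(0)\qquad\text{whenever }\sum_i|\alpha_i|\le k.\tag{4}
$$

Let $B=\nabla Z(0)\in\mathfrak z_j$ be non-nilpotent, with $Z(0)=0$. Write $Z$ as a Lie polynomial of order $j$ in the $f_\alpha$, and let $\tilde Z$ be the same polynomial in the $\tilde f_\alpha$.

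The linearization $\tilde A$ of the model is invertible. Hence there is a real polynomial $q$ with $q(\tilde A)=0$ and $q(z)\equiv1 \pmod{z^{n^2}}$. Replace $Z$ by $q(\mathcal D)Z$, and $\tilde Z$ accordingly. This preserves the order and the 1-jet of $Z$, and makes $\tilde Z(0)=0$.

For $\alpha\ne0$, the $\ell$-th component of $\tilde f_\alpha$ depends only on the earlier layers. Fields with this property are closed under brackets with each other and with $\tilde f_0$. Thus $\tilde B=\nabla\tilde Z(0)$ is strictly block triangular, and $\tilde B^L=0$.

By minimality, fix $n$ brackets whose values at $0$ form a basis, and $n$ functions $f_{\alpha_1}\cdots f_{\alpha_m}h_i$ whose differentials at $0$ form a basis. Let $C_0$ be the sum of the largest orders in these two lists. Since $B^L\neq0$, some bracket $Y$ and some function $\psi$ in the lists satisfy
$$(YZ^L\psi)(0)=d\psi(0)\,B^L\,Y(0)\ne0.$$
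The corresponding expression for the model is zero. Both are the same linear combination of the quantities in (4), of order at most $jL+C_0$. Hence $k<jL+C_0$. ∎

### A.2 Proof of Theorem 3.2

Statement 1 implies (N), by Lemma A.1 with $T=0$. Statement 4 implies (N) by Lemma A.2. Statement 2 is equivalent to (N) by Proposition 3.1. Statement 3 implies statements 1 and 4. It remains to derive statement 3 from (N). Take the chain $\mathfrak g_\ell$ of Proposition 3.1.

**Step 1: transport by flows.** Each $\mathfrak g_\ell$ is defined, among analytic fields, by linear conditions that each involve finitely many Taylor coefficients at $0$. Let $X$ be a complete analytic field with $[X,\mathfrak g_\ell]\subset\mathfrak g_\ell$. For every analytic $Y$ and all real $s$,
$$
[X,[X,Y]]\in\mathfrak g_\ell\quad\Longrightarrow\quad (e^{sX})^*Y-Y-s[X,Y]\in\mathfrak g_\ell.\tag{5}
$$
Indeed, any one of the linear conditions, applied to the last expression, gives an analytic function of $s$ with zero Taylor series.

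**Step 2: complete fields.** Analyticity in $u$ shows in the same way that $F_u-f_0\in\mathfrak g$. Let $\mathfrak c$ be the span of the fields $g^*(F_u-f_0)$, where $g$ is a word. By (5), $\mathfrak c\subset\mathfrak g$.

Words are bi-Lipschitz, so all fields in $\mathfrak c$ grow at most linearly and are complete. Their values at $0$ span $\mathbb R^n$. To see this, take a covector that annihilates them and differentiate in the durations and inputs. The covector then annihilates every $X(0)$ with $X\in\mathfrak J$, so it is zero.

Put $W_\ell=\mathfrak g_{\ell-1}/\mathfrak g_\ell$, and let $A_\ell$ be the action of $\mathcal D$ on it. The $A_\ell$ together have the eigenvalues of $A$. Each is irreducible over $\mathbb R$, hence diagonalizable over $\mathbb C$. Whether a field of $\mathfrak g$ lies in $\mathfrak g_{\ell-1}$ depends only on its value at $0$. We can therefore choose linear sections
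$$X_\ell:W_\ell\to\mathfrak c\cap\mathfrak g_{\ell-1}.$$

**Step 3: removing one layer.** Let $X(\xi)$ be a field depending linearly on $\xi$. By variation of constants, the substitution $x=e^{X(\xi)}(\eta)$ transforms $x'=Y(x)$ into $\eta'=\hat Y(\eta)$, where
$$
\hat Y=(e^{X(\xi)})^*Y-\int_0^1(e^{sX(\xi)})^*X(\xi')\,ds.\tag{6}
$$

Start with $Y_0=F_u\in f_0+\mathfrak g_0$. Suppose $Y_{\ell-1}=f_0+Z$, where $Z\in\mathfrak g_{\ell-1}$ depends only on $\xi^1,\dots,\xi^{\ell-1}$ and $u$. Let $b_\ell$ be the class of $Z$ in $W_\ell$, and impose
$$(\xi^\ell)'=A_\ell\xi^\ell+b_\ell.$$
Define $Y_\ell$ by (6), with $X=X_\ell$ and $Y=Y_{\ell-1}$. Since $[\mathfrak g_{\ell-1},\mathfrak g_{\ell-1}]\subset\mathfrak g_\ell$, (5) gives
$$
Y_\ell\equiv f_0+Z+\mathcal DX_\ell(\xi^\ell)-X_\ell(A_\ell\xi^\ell+b_\ell)\equiv f_0\pmod{\mathfrak g_\ell}.
$$
After $L$ steps, $Y_L\in f_0+\mathfrak h$ vanishes at $0$. Therefore the analytic map
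$$\Psi(\xi)=e^{X_1(\xi^1)}\circ\dots\circ e^{X_L(\xi^L)}(0),$$
which is defined on all of $\bigoplus_\ell W_\ell\cong\mathbb R^n$, carries the vector field of (2) to that of (1).

**Step 4: $\Psi$ is a local diffeomorphism.** Let $v\ne0$, and let $v^\ell$ be its first nonzero block. Pull $\nabla\Psi(\xi)v$ back to $0$ through the composition of flows defining $\Psi$. By variation of constants and (5), the result is the value at $0$ of a field in $X_\ell(v^\ell)+\mathfrak g_\ell$. Such a field is not in $\mathfrak h$, so its value is nonzero.

It follows that the transformed field $(\nabla\Psi)^{-1}f(\Psi,u)$ is analytic. Thus the $b_\ell$ are analytic, and $b_\ell(0)=0$.

**Step 5: $\Psi$ is a bijection onto $\Omega$.** Fields in $\mathfrak c$ are tangent to every orbit, so their flows preserve orbits. Hence $\Psi(\mathbb R^n)\subset\Omega$.

The flows of (2) are complete, and $\Psi$ intertwines them with those of (1). Since $\Omega$ is open, Step 4 and the orbit theorem show that every orbit of (2) is open. Thus $\mathbb R^n$ is a single orbit, and $\Psi$ maps onto $\Omega$.

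Suppose $\Psi(\xi)=\Psi(\bar\xi)$. After applying a word, we may assume $\xi=0$. Then $\Psi(\bar\xi)=0$, so $\bar\xi$ is an equilibrium of (2) with zero input. Since each $A_\ell$ is invertible, induction over the layers gives $\bar\xi=0$.

Finally, if $\mathfrak J$ spans $\mathbb R^n$ everywhere, all orbits of (1) are open, and $\Omega=\mathbb R^n$. ∎

### A.3 Proof of Theorem 3.3

The isochronous case follows from Theorem 3.2. Below, $C$ denotes constants independent of $\epsilon$ and of the model.

**Upper bound.** Write $f(x,u)=Ax+R(x,u)$, and let $\mathcal K$ be causal convolution with $e^{tA}$. Choose $\kappa$ bounding its norms on $L^\infty$, on $L^1$, and from $L^1$ to $L^\infty$. Choose $\varrho$ and then $\delta_0$ so that
$$\kappa\|\partial_xR(x,u)\|\le\tfrac12,\qquad \kappa|R(0,u)|\le\tfrac\varrho2\qquad\text{for }|x|\le\varrho,\ |u|\le\delta_0.$$
The iterates $x^0=0$, $x^i=\mathcal KR(x^{i-1},u)$ form a damped model with $ni$ states. By contraction, they stay in the ball of radius $\varrho$, and $\|x-x^i\|_{L^\infty}\le\varrho2^{-i}$.

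Let $w$ and $w^i$ be the derivatives of $x$ and $x^i$ in an input direction $v$. Put $\|\cdot\|_*=\max(\|\cdot\|_{L^1},\|\cdot\|_{L^\infty})$. Differentiating the integral equations gives $\|w\|_*\le C\|v\|_{L^1}$ and
$$\|w-w^i\|_*\le\tfrac12\|w-w^{i-1}\|_*+C2^{-i}\|v\|_{L^1}.$$
Integrating along segments between inputs shows that the readout $h(x^i)$ satisfies (3) with $\epsilon=C(i+1)2^{-i}$.

**Lower bound.** Assume $r<\infty$.

*Observing the state.* There are finitely many piecewise constant test inputs, bounded by $\delta_0$, with the following property. The list $H(x)$ of final outputs that they produce from the initial state $x$ has injective Jacobian at $0$, and hence near $0$. Otherwise, a nonzero vector would be annihilated by the differentials of all such outputs. Differentiation in the durations and input values would then contradict the second rank condition.

*Exciting the state.* Choose a period $T$ witnessing $r<\infty$. Let $\theta=(t,u)$ range over the parameters of words with $N$ pieces and total duration $T$. The set
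$$\{(\theta,x):\ \varphi_\theta(x)=x,\ I-\nabla\varphi_\theta(x)\text{ invertible}\}$$
is an analytic manifold with local coordinates $\theta$. Let $\mathcal Z$ be its connected component containing $\{u=0,\ x=0\}$. For all large $N$, the function $\operatorname{tr}\nabla\varphi_\theta(x)$ is nonconstant on $\mathcal Z$.

For any word $g$, the word $g\circ e^{Tf_0}\circ g^{-1}$ has the nondegenerate fixed point $g(0)$. When it has at most $N$ pieces, this pair lies in $\mathcal Z$, as we see by shrinking the inputs of $g$ to zero. The points $g(0)$ fill the open set $\Omega$. Thus, for large $N$, the projection $(\theta,x)\mapsto x$ on $\mathcal Z$ has an image of positive measure. By Sard's theorem and analyticity, it has rank $n$ on a dense open subset of $\mathcal Z$.

We can therefore fix a small closed ball $\Theta$ of parameters, with positive durations and inputs as small as we wish, on which the fixed point $p(\theta)$ has a derivative of rank $n$. Set
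$$M_\theta=\nabla\varphi_\theta(p(\theta)),\qquad G_\theta=(\partial_\theta\varphi_\theta)(p(\theta)),\qquad H_\theta=\nabla H(p(\theta)).$$
Then $G_\theta=(I-M_\theta)\partial_\theta p$ is surjective and $H_\theta$ is injective. By analyticity, $\operatorname{tr}M_\theta$ is nonconstant on $\Theta$. Since $A$ is stable and the inputs are small, $\varphi_\theta^P(0)\to p(\theta)$ as $P\to\infty$.

*Comparing gradients.* Take an $\epsilon$-accurate damped model with $m$ states. Under a periodic input it converges, layer by layer, to a periodic solution. The characteristic polynomial $\chi$ of its one-period gradient $\tilde M_\theta$ is that of $\bigoplus_\ell e^{TA_\ell}$. So $\chi$ is independent of $\theta$, monic of degree $m$, and has all its roots in the unit disk.

Apply $P$ periods of the input $\theta$, one period of $\theta'$, then $i$ more periods of $\theta$, and finally a test input. Replacing $\theta$ by $\theta'$ in that one period changes the input by at most $C|\theta'-\theta|$ in $L^1$. Differentiate at $\theta'=\theta$, use (3), and let $P\to\infty$. With tildes denoting the corresponding matrices of the model,
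$$\|H_\theta M_\theta^iG_\theta-\tilde H_\theta\tilde M_\theta^i\tilde G_\theta\|\le C\epsilon\qquad\text{for all }i\ge0,\ \theta\in\Theta.$$
The absolute values of the coefficients of $\chi$ sum to at most $2^m$, and $\chi(\tilde M_\theta)=0$. The matrices $H_\theta$ and $G_\theta$ have uniformly bounded one-sided inverses on $\Theta$. Hence
$$\|\chi(M_\theta)\|\le C2^m\epsilon.$$

Because the trace is nonconstant, some eigenvalue of $M_\theta$ moves along a continuous path of diameter $d\in(0,2]$. Project this path and the roots of $\chi$ onto a line through two of its points at distance $d$. Projection does not increase distances. By Chebyshev's bound for monic polynomials on an interval, some eigenvalue $\mu$ on the path satisfies $|\chi(\mu)|\ge(d/4)^m$. Thus $(d/8)^m\le C\epsilon$, which proves the lower bound. ∎

### A.4 Proof of Theorem 3.4

The isochronous case follows from Theorem 3.2. Otherwise (N) fails, and Lemma A.2 gives $L(k)=\Omega(k)$.

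**Step 1: averaging.** Let $s\ge1$ be such that $\mathfrak z_j=0$ for all $j<s$. The choice $s=1$ is always allowed. We construct auxiliary states $\xi^1,\dots,\xi^{s-1}$. Give $u$ degree $1$ and $\xi^j$ degree $j$.

At each stage, the remaining state $\eta$ obeys $\eta'=Y(\xi,u)(\eta)$. The Taylor expansion of $Y$ in $(\xi,u)$ is
$$Y=f_0+\sum_{j\ge1}Y_j(\xi,u),$$
where $Y_j$ is a homogeneous polynomial of degree $j$ with values in $\mathfrak J_j$. Initially $\eta=x$ and $Y=F_u$.

At stage $j<s$, let $V_j$ be the space of 1-jets of $\mathfrak J_j$. The map $\mathcal D$ is invertible on $V_j$, because $\mathfrak z_j=0$. Choose a linear section $X:V_j\to\mathfrak J_j$, and add the layer
$$(\xi^j)'=\mathcal D\xi^j+\text{1-jet of }Y_j(\xi^1,\dots,\xi^{j-1},u).$$
Apply (6) near the origin and expand the pull-backs in iterated brackets. Terms of degree below $j$ are unchanged, and each new term of degree $i$ lies in $\mathfrak J_i$. The term of degree $j$ becomes
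$$Y_j+\mathcal DX(\xi^j)-X((\xi^j)'),$$
whose 1-jet is zero.

We obtain a local analytic substitution $x=\Sigma(\xi,\eta)$ with $\Sigma(0,\eta)=\eta$. Under the input $\delta u$, homogeneity makes $\xi^j$ proportional to $\delta^j$. On bounded time intervals,
$$
\eta'=A\eta+R(\xi,\delta u,\eta),\qquad R(\xi,\delta u,0)=O(\delta^s),\qquad \partial_\eta R=O(|\delta|^s+|\eta|).\tag{7}
$$

**Step 2: iteration.** Set $\eta^0=0$ and add the layers
$$(\eta^i)'=A\eta^i+R(\xi,u,\eta^{i-1}).$$
By (7) and Grönwall's inequality, $\eta$ and each $\eta^i$ are $O(\delta^s)$ under the input $\delta u$. Subtracting their equations gives, by induction,
$$\eta-\eta^i=O(\delta^{s(i+1)}).$$
The readout $h(\Sigma(\xi,\eta^i))$ is therefore accurate to order $s(i+1)-1$. Smooth cutoffs extend all links and the readout to the whole space.

Splitting into diagonalizable layers adds a number of auxiliary layers independent of $i$. Each iteration takes at most $n$ layers, and just one if $A$ is diagonalizable. Taking $s=1$ gives $L(k)=O(k)$. For diagonalizable $A$ we obtain
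$$L(k)\le k/s+O(1).\tag{8}$$
The model has $O(k)$ states. Its eigenvalues are eigenvalues of $A$ or nonzero differences of them, so they are imaginary when those of $A$ are.

**Step 3: the detuning order satisfies $r\geq s$.** Let $u$ be $T$-periodic. For $T$ outside a discrete set, the auxiliary layers have a $T$-periodic solution with $\xi^j$ proportional to $\delta^j$. Along it, $\Sigma$ is a periodic change of variables, so it preserves the trace of the one-period gradient. By (7), the periodic solution $\eta$ is $O(\delta^s)$ and its gradient is $e^{TA}+O(\delta^s)$. The Taylor coefficients of the trace are continuous in the durations, which covers the remaining admissible periods. Hence $r\ge s$.

**Step 4: distinct eigenvalues.** If $A$ has distinct eigenvalues, every $B\in\mathfrak z_j$ is diagonal in an eigenbasis of $A$. For $j<r$, Lemma A.1 gives $\operatorname{tr}(Be^{TA})=0$ for all $T\geq0$, which forces $B=0$. So (8) holds with $s=r$.

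By Step 3, $\mathfrak z_r\ne0$. Its nonzero elements are diagonalizable, and thus not nilpotent. Lemma A.2 gives $L(k)>(k-C_0)/r$. ∎

### A.5 Proof of Proposition 4.1

A quadratic potential gives a linear system, which is isochronous. Conversely, assume isochrony. Let $z=y'$, let $K=\nabla^2V(0)$, and let $\omega$ be the standard symplectic form. All fields in $\mathfrak J$ are Hamiltonian.

For $v=(y,z)$, we have $|\omega(v,Av)|=|z|^2+y\cdot Ky$. Hence
$$\omega\text{ does not vanish identically on any nonzero }A\text{-invariant subspace.}\tag{9}$$

**Step 1: $\mathfrak J$ is finite-dimensional.** By Theorem 3.2,
$$\mathfrak n=\{\nabla Z(0):Z\in\mathfrak J,\ Z(0)=0\}$$
is a Lie algebra of nilpotent Hamiltonian matrices. It is normalized by $A$. Its common kernel and the span of its images are $A$-invariant and $\omega$-orthogonal. If $\mathfrak n\ne0$, these two subspaces intersect nontrivially by Engel's theorem, contradicting (9). So $\mathfrak n=0$.

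The fields of $\mathfrak J$ that vanish at $0$ therefore form an ideal. This ideal is zero, because bracketing a nonzero element with a suitable field of $\mathfrak J$ would lower its order of vanishing. Evaluation at $0$ thus identifies $\mathfrak J$ with the phase space.

**Step 2: $\mathfrak J$ is abelian.** It has the invertible derivation $\mathcal D$, so it is nilpotent. The Jacobi identity for Poisson brackets gives $\omega([X,Y],Z)=0$ whenever $X,Y\in\mathfrak J$ and $Z$ is central. By (9), the center meets $[\mathfrak J,\mathfrak J]$ only in zero. For a nilpotent algebra, this forces $[\mathfrak J,\mathfrak J]=0$. Hence any two Hamiltonians of fields in $\mathfrak J$ have a constant Poisson bracket.

**Step 3: $V$ is quadratic.** Let $\Lambda$ be the space of vectors $a$ for which $a\cdot y$ is a Hamiltonian of a field in $\mathfrak J$. It contains the columns of $B$. For $a\in\Lambda$, the successive derivatives of $a\cdot y$ along $f_0$,
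$$a\cdot z,\qquad \psi(y)=-a\cdot\nabla V(y),\qquad \nabla\psi(y)\cdot z,$$
are also such Hamiltonians. The Poisson bracket of the last two is $|\nabla\psi|^2$, which is therefore constant.

A smooth function on Euclidean space with constant gradient norm is affine. To see this in the nonconstant case, normalize so that $|\nabla\psi|=1$ and $\psi(0)=0$. The gradient curve through $0$ is then a line $te$ with $\psi(te)=t$. The Lipschitz bound gives
$$t-|y-te|\le\psi(y)\le-t+|y+te|.$$
Letting $t\to\infty$ yields $\psi(y)=e\cdot y$.

Thus $a\cdot\nabla V(y)=Ka\cdot y$ and $Ka\in\Lambda$ for every $a\in\Lambda$. The constant fields with Hamiltonians $a\cdot y$ and $a\cdot z$, for $a\in\Lambda$, span a $\mathcal D$-invariant subalgebra containing the input fields. They therefore span $\mathfrak J$. By minimality, $\Lambda$ is the whole configuration space, and $\nabla V(y)=Ky$. ∎
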